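# EVERY POLYTOPE OF DIMENSION AT LEAST k(k+1)/2 HAS A k-FACE OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

Inequalities are derived for the faces and flags of a convex polytope, with no assumption of nondegeneracy or rationality. In a polytope of dimension $n\ge 2k+1$, any family of $k$-faces is at most $k+2$ times as numerous as the $(k+1)$-faces containing its members. It follows that every polytope of dimension $n\ge k(k+1)/2$ has a $k$-face whose number of vertices is bounded by an explicit function of $k$ alone. This proves a conjecture stated by Meisinger, Kleinschmidt and Kalai. It also follows that the number of complete flags equals, up to a factor depending only on $n$, the number of chains of a prescribed type with fewer than $\sqrt{2n}$ faces. The meaning of these results for pivoting on degenerate polytopes is discussed.

*Key words:* Convex Polytopes, Degeneracy, Flags, Unavoidable Faces, Vertex Enumeration.

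## 1. Introduction

This paper is concerned with the faces of an arbitrary $n$-dimensional polytope

$$P=\{x\in\mathbb R^n : a_i^Tx\le \beta_i,\ i=1,\dots,m\}.$$

Any number of constraints may be binding on a face, and the data may be irrational.

Outer approximation methods for concave minimization generate the vertices of such polytopes by pivoting. Falk and Hoffman [9] assumed nondegeneracy for this purpose. Hoffman [13] replaced that assumption by a theorem valid for all polytopes: a vertex of a proper face always has a neighbor outside the face. Her theorem locates the new vertices, but it does not measure how complicated a degenerate polytope can be.

A natural measure is the number $\Phi(P)$ of *flags*, that is, of chains containing one face of each dimension. For fixed $n$ it has the same order as the number of tableaux in the most economical nondegenerate perturbation of $P$ (see Section 4). Bárány asked whether $\Phi(P)$ is at most a constant, depending on $n$, times the number of faces; see [10] for recent work on this question. The difficulty is that a single face may carry arbitrarily many flags.

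A more basic question is whether all faces of a given dimension can be complicated at once. Meisinger, Kleinschmidt and Kalai [18] state the conjecture that they cannot: for each $k$, every polytope of sufficiently large dimension should have a $k$-face with a bounded number of vertices. The case $k=2$ follows from Euler's formula, and Kalai [14] showed that a triangle or a quadrilateral occurs when $n\ge5$. A computer-aided proof for $k=3$ and rational polytopes with $n\ge 9$ is given in [18]. Nikulin [19] settled the case of simple (nondegenerate) polytopes for every $k$. For recent work on unavoidable faces see De Loera, Fang, Guo, Lu and Zheng [7]. To my knowledge the conjecture has been open for every $k\ge4$.

Three results will be proved for arbitrary polytopes.

(a) If $n\ge 2k+1$, a family of $k$-faces is at most $k+2$ times as numerous as the family of $(k+1)$-faces containing its members (Theorem 2).

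(b) If $n\ge k(k+1)/2$, some $k$-face has at most $c_k$ flags, where $c_k$ is explicit and depends only on $k$ (Theorem 3). This proves the conjecture.

(c) Up to a factor depending only on $n$, the number $\Phi(P)$ equals the number of chains of one prescribed type with fewer than $\sqrt{2n}$ faces (Theorem 4).

In polar form, (a) is an inequality of the kind proposed by Grünbaum [11] for simplicial complexes. For subcomplexes of simplicial polytopes it is a known consequence of the hard Lefschetz theorem (see Kalai [15]), and Adiprasito [1] extended it to piecewise linearly embedded simplicial complexes. The proof below carries the Lefschetz argument over to faces which are not simplices. Its main point is that each face contributes the same amount in the relevant degree, however complicated the face may be. Closely related vanishing results for rational cones were obtained by Kim and Venkatesh [17]. For general polytopes, Hinman [12] used angle sums to bound face numbers from below by the numbers of vertices and facets.

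The results have two main limitations. They do not decide Bárány's question, which corresponds to chains with a single face in (c). Also, the least dimension for which (b) holds is only shown to lie between $2k-1$ and $k(k+1)/2$.

Section 2 contains the proofs. Section 3 works through the case $k=3$ and shows that (a) is sharp. The last section returns to pivoting.

## 2. The inequalities

The empty set and $P$ are counted as faces, and $f_k$ denotes the number of $k$-faces. Let

$$C=\{(a,\beta)\in\mathbb R^{n+1}: a^Tx\le\beta \text{ for all } x\in P\}$$

be the cone of valid inequalities for $P$. It is a pointed polyhedral cone of dimension $r=n+1$. The inequalities binding on a $k$-face of $P$ form an $(n-k)$-dimensional face of $C$. This correspondence between faces is one-to-one and onto, and it reverses inclusion.

A *complex* is a set $\Delta$ of faces of $C$ which contains all faces of its members. The complex of all faces of $\sigma$ other than $\sigma$ is written $\partial\sigma$. Let $A$ be the ring of polynomials on $\mathbb R^r$, graded so that linear forms have degree one. Let $A_\sigma$ be the ring of polynomials on the linear span of $\sigma$. It is a quotient of $A$, so every $A_\sigma$-module is an $A$-module.

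We use the minimal extension sheaf of Barthel, Brasselet, Fieseler and Kaup [3] and of Bressler and Lunts [5]. It consists of a graded $A_\sigma$-module $L_\sigma$ for each face $\sigma$, together with compatible, degree-preserving, $A$-linear restriction maps $L_\sigma\to L_\tau$ for $\tau\subset\sigma$. For a complex $\Delta$, let $L(\Delta)$ be the module of all families $(s_\sigma)_{\sigma\in\Delta}$, with $s_\sigma\in L_\sigma$, which agree under restriction. Only the following known properties are needed.

**Theorem 1** ([3, 5, 6, 16]; see also Braden [4]). *The module $L_{\{0\}}$ is $\mathbb R$, placed in degree zero. For each face $\sigma$ of dimension $j\ge1$:*

*(i) $L_\sigma$ is a finitely generated free $A_\sigma$-module, and the restriction $L_\sigma\to L(\partial\sigma)$ is onto;*

*(ii) $L_\sigma$ is generated in degrees less than $j/2$;*

*(iii) $L(\partial\sigma)$ is free over a subring of $A_\sigma$ generated by $j-1$ independent linear forms. Its Hilbert series is $h_\sigma(t)/(1-t)^{j-1}$, where $h_\sigma$ is a polynomial of degree $j-1$ with leading coefficient one.*

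Part (i) is built into the construction. Part (iii) expresses freeness and Poincaré duality for the complete fan obtained by projecting $\partial\sigma$ along an interior ray. Part (ii) is the deep one. It follows from the hard Lefschetz theorem, which Karu [16] proved without assuming rationality. The references give linear forms degree two, so their degrees are twice ours.

Let $K_\sigma$ be the kernel of $L_\sigma\to L(\partial\sigma)$, with $K_{\{0\}}=\mathbb R$. For a finitely generated graded $A$-module $M$, put

$$t_i(M,q)=\dim\operatorname{Tor}^A_i(M,\mathbb R)_q .$$

Thus $t_0(M,q)$ counts the minimal generators of $M$ in degree $q$, and $t_1(M,q)$ counts the minimal relations in that degree. Three lemmas prepare the basic inequality.

**Lemma 1.** *If $\dim\sigma=j$, then $K_\sigma$ is a free $A_\sigma$-module. A homogeneous basis has exactly one element of degree $j$ and none of higher degree.*

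**Proof.** This is clear for $j=0$, so let $j\ge1$. By Theorem 1(iii), $L(\partial\sigma)$ has depth at least $j-1$ over $A_\sigma$, a polynomial ring in $j$ variables. By the Auslander–Buchsbaum formula its projective dimension is at most one. By (i), $K_\sigma$ is the kernel of a map from a free module onto $L(\partial\sigma)$. Hence $K_\sigma$ is projective and, being graded, free.

Let $g_\sigma(t)$ count the elements of a homogeneous basis of $L_\sigma$ by degree. The Hilbert series of $K_\sigma$ is

$$\frac{g_\sigma(t)}{(1-t)^j}-\frac{h_\sigma(t)}{(1-t)^{j-1}}=\frac{g_\sigma(t)+(t-1)h_\sigma(t)}{(1-t)^j}.$$

The last numerator counts the basis elements of $K_\sigma$ by degree. By (ii) and (iii), it has degree $j$ and leading coefficient one. ∎

**Lemma 2.** *If $\dim\sigma=j$, then*

$$t_0(K_\sigma,j)=1,\qquad t_1(K_\sigma,j+1)=r-j,\qquad t_1(K_\sigma,q)=0\quad(q>j+1).$$

**Proof.** As an $A$-module, $A_\sigma$ has one minimal generator, of degree zero. Its minimal relations are $r-j$ independent linear forms vanishing on $\sigma$. Each basis element of $K_\sigma$ of degree $e$ therefore contributes one generator of degree $e$ and $r-j$ relations of degree $e+1$. Now apply Lemma 1. ∎

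**Lemma 3.** *For complexes $\Delta'\subset\Delta$, the restriction $L(\Delta)\to L(\Delta')$ is onto. Moreover, for every $q$,*

$$t_1(L(\Delta),q)\le\sum_{\tau\in\Delta}t_1(K_\tau,q).$$

**Proof.** Suppose first that $\Delta$ is obtained from $\Delta'$ by adding one face $\sigma$. Then $\partial\sigma\subset\Delta'$, and Theorem 1(i) extends every element of $L(\Delta')$ to $\sigma$. The extensions of zero form $K_\sigma$, so

$$0\to K_\sigma\to L(\Delta)\to L(\Delta')\to0$$

is exact. The long exact sequence of Tor gives

$$t_1(L(\Delta),q)\le t_1(K_\sigma,q)+t_1(L(\Delta'),q).$$

Both assertions follow by adding faces one at a time in order of nondecreasing dimension, starting from $\Delta'$ and from the empty complex respectively. ∎

**Theorem 2.** *Let $k\ge0$, and let $P$ be a polytope of dimension $n\ge2k+1$. Let $\mathcal F$ be any family of $k$-faces, and let $\mathcal G$ be the family of $(k+1)$-faces containing at least one member of $\mathcal F$. Then*

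$$|\mathcal F|\le(k+2)\,|\mathcal G|.$$

*In particular, $f_k\le(k+2)f_{k+1}$.*

**Proof.** Put $j=n-k$. The hypothesis on $n$ says that $j\ge r/2$. Let $\mathcal S$ be the family of $j$-dimensional faces of $C$ corresponding to $\mathcal F$. Let $\Delta$ be the complex generated by $\mathcal S$, and let $\Delta'=\Delta\setminus\mathcal S$. All members of $\Delta'$ have dimension at most $j-1$, and those of dimension $j-1$ correspond to $\mathcal G$.

The module attached to the complex of all faces of $C$ is $L_C$. By Lemma 3 it maps onto $L(\Delta)$. By Theorem 1(ii), $L(\Delta)$ is then generated in degrees less than $r/2$. Hence

$$t_0(L(\Delta),j)=0. \tag{1}$$

The members of $\mathcal S$ are maximal in $\Delta$, so there is an exact sequence

$$0\to\bigoplus_{\sigma\in\mathcal S}K_\sigma\to L(\Delta)\to L(\Delta')\to0 .$$

In degree $j$ it yields the exact sequence

$$\operatorname{Tor}^A_1(L(\Delta'),\mathbb R)_j\to\bigoplus_{\sigma\in\mathcal S}\operatorname{Tor}^A_0(K_\sigma,\mathbb R)_j\to\operatorname{Tor}^A_0(L(\Delta),\mathbb R)_j .$$

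The last space is zero by (1), and the middle one has dimension $|\mathcal F|$ by Lemma 2. Together with Lemma 3 this gives

$$|\mathcal F|\le t_1(L(\Delta'),j)\le\sum_{\tau\in\Delta'}t_1(K_\tau,j).$$

By Lemma 2, a term of the sum vanishes if $\dim\tau<j-1$, and equals $r-(j-1)=k+2$ if $\dim\tau=j-1$. The sum is therefore $(k+2)|\mathcal G|$. ∎

We now apply Theorem 2 inside chains of faces. The *rank* of a face is its dimension plus one, and the empty face has rank zero. If faces $F\subset G$ differ in rank by $i\ge1$, then the faces between them form the face lattice of an $(i-1)$-polytope [20, Chapter 2]. Such a polytope has at least $i$ facets. By induction, there are at least $i!$ maximal chains from $F$ to $G$.

For nonnegative integers $u_1,\dots,u_s$ with sum $n+1$, let $N(u_1,\dots,u_s)$ be the number of chains

$$\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_s=P,\qquad \operatorname{rank}F_i-\operatorname{rank}F_{i-1}=u_i .$$

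The list $(u_1,\dots,u_s)$ is the *type* of the chain. Deleting a zero entry does not change $N$. Write $1^j$ for a list of $j$ ones, so that $\Phi(P)=N(1^{n+1})$. Write $\langle j\rangle$ for the list $j,j-1,\dots,1$, which is empty if $j\le0$. Finally, set

$$b_j=1!\,2!\cdots j!,\qquad b_0=1 .$$

In the next two lemmas, $U$ and $W$ are arbitrary, possibly empty, lists making the total sum equal to $n+1$.

**Lemma 4.** *If $1\le p\le q$, then*

$$N(U,p,q,W)\le(p+1)\,N(U,p+1,q-1,W).$$

**Proof.** Fix all faces of the chain except the one separating the steps $p$ and $q$. The two fixed faces next to it bound the face lattice of a polytope $Q$ of dimension $p+q-1\ge2(p-1)+1$. There are $f_{p-1}(Q)$ completions of the first type and $f_p(Q)$ of the second. Theorem 2 gives $f_{p-1}(Q)\le(p+1)f_p(Q)$. Sum over all choices of the fixed faces. ∎

**Lemma 5.** *For $j\ge0$ and $k\ge1$,*

$$N(U,\langle j\rangle,1,W)\le(j+1)!\;N(U,j+1,\langle j-1\rangle,W), \tag{2}$$

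$$N(1^{k(k+1)/2},W)\le b_1b_2\cdots b_k\;N(\langle k\rangle,W). \tag{3}$$

**Proof.** For $j=0$ the two sides of (2) coincide. For $j\ge1$, apply Lemma 4 to the list $j,\dots,2,1,1$, working from right to left. The last pair $(1,1)$ becomes $(2,0)$. The new entry $2$ and its left neighbor then form a pair $(2,2)$, which becomes $(3,1)$. Continue until $(j,j)$ becomes $(j+1,j-1)$. The final list is $j+1,j-1,\dots,1,0$, and the factors are $2,3,\dots,j+1$. This proves (2).

For $j\ge1$, repeated use of (2) makes the replacements

$$(\langle j-1\rangle,1^j)\to(j,\langle j-2\rangle,1^{j-1})\to(j,j-1,\langle j-3\rangle,1^{j-2})\to\dots\to\langle j\rangle . \tag{4}$$

The factors are $j!,(j-1)!,\dots,1!$, with product $b_j$. Performing (4) for $j=1,\dots,k$ proves (3). ∎

**Theorem 3.** *Let $k\ge1$, let $P$ be a polytope of dimension $n\ge k(k+1)/2$, and put*

$$c_k=(k+1)!\;k!\;b_1b_2\cdots b_{k-1}.$$

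*For a $k$-face $F$, let $w(F)$ be the number of maximal chains of faces from $F$ to $P$. Then*

$$\sum_{\dim F=k}w(F)\,\Phi(F)\le c_k\sum_{\dim F=k}w(F). \tag{5}$$

*Consequently, some $k$-face has at most $c_k$ flags. This face has at most $c_k/k!$ vertices and at most $c_k/k!$ facets.*

**Proof.** Put $e=n-k(k+1)/2\ge0$. Apply (3), and then (2) with $j=k$:

$$\begin{aligned}\Phi(P)&\le b_1\cdots b_k\;N(\langle k\rangle,1,1^e)\\ &\le(k+1)!\,b_1\cdots b_k\;N(k+1,\langle k-1\rangle,1^e).\end{aligned}$$

Each chain of the last type can be refined to a chain of type $(k+1,1^{n-k})$ in at least $(k-1)!\cdots1!=b_{k-1}$ ways. Different chains have different refinements. Since $b_k/b_{k-1}=k!$,

$$\Phi(P)\le c_k\,N(k+1,1^{n-k}).$$

Classifying the chains on each side by their $k$-face gives (5).

The weights $w(F)$ are positive, so $\Phi(F)\le c_k$ for some $F$. Each vertex of $F$ lies in at least $k!$ flags of $F$, and so does each facet. This gives the remaining bounds. ∎

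The first constants are $c_1=2$, $c_2=12$, $c_3=288$ and $c_4=69120$. Polytopes with a bounded number of vertices have finitely many combinatorial types. Hence, for each $k$, there is a finite list of $k$-polytopes such that every polytope of dimension at least $k(k+1)/2$ has a face combinatorially equivalent to one of them.

**Theorem 4.** *Let $P$ be a polytope of dimension $n\ge1$. Write $n+1=j(j+1)/2+i$ with $0\le i\le j$. Let $U_n$ be the list consisting of the $i$ numbers $j+1,j,\dots,j+2-i$, followed by $\langle j-i\rangle$. Then*

$$N(U_n)\le\Phi(P)\le b_1\cdots b_{j+1}\,N(U_n).$$

*A chain of type $U_n$ has $j-1<\sqrt{2n}$ faces other than $\emptyset$ and $P$.*

**Proof.** Every chain extends to a flag, which gives the first inequality. For the second, use (3) to pass from $1^{n+1}$ to $(\langle j\rangle,1^i)$. Then make the first $i$ replacements of (4), with $j+1$ in place of $j$. Each replacement uses one of the trailing ones. The result is $U_n$, and the additional factor is at most $b_{j+1}$.

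The list $U_n$ has $j$ positive entries. Finally, $j\ge1$ and $j(j+1)\le2n+2$ imply $(j-1)^2<2n$. ∎

## 3. An example

Take $k=3$ and $n=6$. Table 1 lists the replacements made in the proof of Theorem 3. The inequality in each row is applied to the polytope $Q$ of Lemma 4.

**Table 1**

| Step | Type of chain | $\dim Q$ | Inequality used | Accumulated factor |
|---|---|---|---|---|
| 0 | (1,1,1,1,1,1,1) | | | 1 |
| 1 | (2,1,1,1,1,1) | 1 | $f_0\le2f_1$ | 2 |
| 2 | (2,2,1,1,1) | 1 | $f_0\le2f_1$ | 4 |
| 3 | (3,1,1,1,1) | 3 | $f_1\le3f_2$ | 12 |
| 4 | (3,2,1,1) | 1 | $f_0\le2f_1$ | 24 |
| 5 | (3,2,2) | 1 | $f_0\le2f_1$ | 48 |
| 6 | (3,3,1) | 3 | $f_1\le3f_2$ | 144 |
| 7 | (4,2,1) | 5 | $f_2\le4f_3$ | 576 |

The first six steps require nothing beyond Euler's formula. The seventh uses Theorem 2 for arbitrary 5-polytopes. Since $N(4,1,1,1)=2N(4,2,1)$, some 3-face has at most 288 flags. A 3-polytope has four flags for each edge. Thus every polytope of dimension at least six has a 3-face with at most 72 edges.

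Two families show how far the results can be improved.

First, let $k\ge1$, and let $P$ be polar to the cyclic $(2k+1)$-polytope with $m$ vertices. The $h$-numbers of the cyclic polytope satisfy $h_k=h_{k+1}=m^k/k!+O(m^{k-1})$, and the earlier ones are $O(m^{k-1})$ [20, Chapter 8]. Hence

$$f_{k+1}(P)=h_k+O(m^{k-1}),\qquad f_k(P)=(k+1)h_k+h_{k+1}+O(m^{k-1}).$$

The ratio $f_k/f_{k+1}$ tends to $k+2$, so the constant in Theorem 2 is best possible for $n=2k+1$.

Second, let $P$ be the product of $k$ polygons with $m$ sides each, so that $n=2k$. Choosing an edge in every factor gives $m^k$ faces of dimension $k$. Every $(k+1)$-face has a whole polygon as a factor, so there are only $O(m^{k-1})$ such faces. Theorem 2 therefore fails in dimension $2k$, whatever constant replaces $k+2$.

Each of these $(k+1)$-faces also has at least $m$ vertices. Shifting the index, we see that no statement like Theorem 3 holds for $k\ge2$ in dimension $2k-2$.

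## 4. Computational considerations

Suppose that the constraints of $P$ define distinct facets. A standard way of pivoting on a degenerate system is to perturb its right-hand side; the cost of doing so is studied by Avis, Bremner and Seidel [2]. A sufficiently small generic perturbation gives a simple polytope whose normal fan triangulates that of $P$. Each of its vertices supplies one feasible tableau of the original system. Let $T(P)$ be the least number of tableaux obtained from any such perturbation.

**Corollary 1.** *With the notation of Theorem 4,*

$$\frac{N(U_n)}{n!}\le T(P)\le b_1\cdots b_{j+1}\,N(U_n).$$

**Proof.** By Theorem 4 it suffices to verify the standard bounds $\Phi(P)/n!\le T(P)\le\Phi(P)$.

A flag of $P$ corresponds to normal cones $\sigma_1\subset\dots\subset\sigma_n$ with $\dim\sigma_l=l$. In any triangulation of the normal fan we can successively choose cones $\tau_1\subset\dots\subset\tau_n$ with $\tau_l\subset\sigma_l$ and $\dim\tau_l=l$. These determine the flag, since $\sigma_l$ is the smallest normal cone containing $\tau_l$. Each simplicial $n$-cone carries $n!$ such chains, so $\Phi(P)\le n!\,T(P)$.

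Conversely, replacing each $\beta_l$ by $\beta_l-\eta^l$, for small $\eta>0$, gives the pulling triangulation [8]. Each of its $n$-cones is obtained from a chain $\sigma_1\subset\dots\subset\sigma_n$ by taking the ray of least index in every $\sigma_l$. Hence $T(P)\le\Phi(P)$. ∎

Theorem 3 also limits how degenerate a system of inequalities can be throughout.

**Corollary 2.** *Let $k\ge1$. If $n\ge k(k+1)/2$, some face of dimension $n-k-1$ lies in at most $c_k/k!$ facets. If $n>k(k+1)/2$, every vertex $v$ lies in a $(k+1)$-face within which $v$ has at most $c_k/k!$ neighbors.*

**Proof.** Apply Theorem 3 to the polar of $P$, and to the vertex figure at $v$. ∎

A procedure which stores all faces has a different cost. Theorem 2 shows that the middle dimension determines the order of their number.

**Corollary 3.** *The total number of faces of an $n$-polytope is at most a constant, depending only on $n$, times $f_{\lceil n/2\rceil}$.*

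**Proof.** For $0\le k<\lceil n/2\rceil$, Theorem 2 gives $f_k\le(k+2)f_{k+1}$. For $\lceil n/2\rceil<k<n$, the same theorem applied to the polar gives $f_k\le(n-k+1)f_{k-1}$. Iterate these inequalities. ∎

This identifies what a positive answer to Bárány's question would add. Suppose that his inequality holds in dimension $2k-1$. By Corollary 3, $\Phi(P)$ is then at most a constant times $f_k$. Since $\sum_{\dim F=k}\Phi(F)\le\Phi(P)$, bounded $k$-faces would already occur in dimension $2k-1$, which is best possible by Section 3. Theorem 3 obtains them unconditionally in dimension $k(k+1)/2$.
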